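# Exact forgetting laws for metaplastic synapses with geometric rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta and Luck argued that two cascade models of a metaplastic synapse forget, on average over a white-noise input, according to the same power law $t^{-\theta}$. We determine the forgetting law rigorously for a class of infinitely deep cascades containing both models. In this class, rates decay geometrically with depth, the synapse falls one level at a time, climbs and flips may have any range, and the default state is normalisable. The exponent is confirmed, but there are two distinct laws. If every flip resets the synapse to its top level, the mean trace of a signal of non-zero net strength decays as $t^{-\theta}\ln t$. For all other architectures in the class it decays as $t^{-\theta}$. In both cases the amplitude and its log-periodic modulation are obtained in closed form. If the synapse is never forced to move, the analysis also applies without averaging, to every input obeying two balance conditions. Such inputs include zero-mean periodic signals and almost every realisation of white or Markovian coloured noise. The logarithmic law is then unchanged to leading order, while the other law acquires one extra term, proportional to the spontaneous polarisation of the synapse.

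## 1. Introduction

Old memories fade slowly: behavioural forgetting curves are much closer to power laws than to exponentials [1]. Simple bounded synapses cannot account for this, since ongoing activity overwrites them exponentially fast [2]. The cascade model of Fusi, Drew and Abbott [3] addressed the difficulty by giving each synapse a ladder of increasingly rigid hidden states. Synapses with finitely many such states have since been compared with one another [4], bounded in their performance [5] and redesigned [6].

The long-time behaviour of infinitely deep cascades was investigated by Mehta and Luck [7]. They considered two architectures. In Model I a flip of the synapse sends it back to the top of the ladder, as in [3], whereas in Model II a flip preserves its depth. A scaling argument and numerical data led them to the same law for the noise-averaged polarisation of both models,

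$$D(t)\sim t^{-\theta},\qquad \theta=1+\xi_{\rm d}/\xi_{\rm s},\tag{1.1}$$

where $\xi_{\rm d}$ and $\xi_{\rm s}$ are a dynamical and a static length. This law was later used in the interpretation of experiments [8], and is reviewed in [9]. We know of no proof of it, and of no expression for its amplitude.

The present work goes beyond (1.1) in three ways. First, we find the exact asymptotic law, including its amplitude. This shows that (1.1) misses a factor $\ln t$ in Model I. Second, we allow climbs and flips of arbitrary range, and identify exactly which architectures carry the logarithm. Third, we remove the average over the noise, and follow a memory along one given input sequence. The geometric rates and the finite static length of [7] are assumed throughout. The uniformly occupied finite cascade of [3] corresponds to the marginal value $\theta=1$, and is not treated.

Two known techniques are used. The first is the construction of infinite products from Wiener–Hopf factors, familiar from exponential functionals of Poisson and Lévy processes [10–12]. A special case appears in the logarithmic walker of [7]. The second is coupling under a polynomial drift condition [13–15]. We prove what we need of both.

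Sections 2 and 3 introduce the architectures, the inputs and the memory trace. Section 4 deals with the default state. The forgetting laws are stated in Section 5, and the main one is proved in Section 6. Section 7 applies it to several kinds of input, and Section 8 discusses the outcome. Appendix A establishes the a priori estimates used in Section 6, while Appendix B treats the transient exponent.

## 2. The models

A state of the synapse is a pair $(n,\sigma)$, where $n=0,1,\dots$ is the depth and $\sigma=\pm1$ the sign. At each time step the synapse receives a potentiating (LTP, $\varepsilon=+1$) or depressing (LTD, $\varepsilon=-1$) input. We set $q=e^{-1/\xi_{\rm d}}\in(0,1)$ and $n\ominus j=\max(n-j,0)$, so that $n\ominus\infty=0$. Three kinds of move are possible.

- If $\sigma=\varepsilon$, the synapse *falls* to $(n+1,\sigma)$ with probability $\gamma q^n$.
- If $\sigma=-\varepsilon$ and $n\ge1$, it *climbs* to $(n\ominus j,\sigma)$ with probability $a_jq^n$, for $j=1,2,\dots,\infty$.
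- If $\sigma=-\varepsilon$, it may instead *flip* to $(n\ominus j,-\sigma)$ with probability $b_jq^n$, for $j=0,1,\dots,\infty$.

Otherwise it stays where it is. The non-negative sequences $a_j$ and $b_j$ define the architecture. We put $a_0=0$, $a=\sum_ja_j$ and $\beta=\sum_jb_j$. Sums over $j$ include $j=\infty$ unless otherwise indicated. We assume $\beta,\gamma>0$ and

$$\max\{\gamma,\ \beta,\ (a+\beta)q\}\le1,\tag{2.1}$$

so that all probabilities are admissible. The synapse is called *lazy* if (2.1) is strict. The architecture is called *resetting* if $b_j=0$ for all finite $j$.

The models of [7] have the following non-zero coefficients.

- **Model I:** $a_1=\alpha/q$ and $b_\infty=\beta$. This model is resetting.
- **Model II:** $a_1=\alpha/q$ and $b_0=\beta$. This model is not.

## 3. Formalism

Transition operators act on functions $f$ to their right and on signed measures $p$ to their left, with pairing $\langle p,f\rangle$. The operator for input $\varepsilon$ is

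$$M_\varepsilon=I+L+\varepsilon K,\qquad Lf=\tfrac12(F+U)f,\qquad Kf=\tfrac{\sigma}{2}(F-U)f,\tag{3.1}$$

where

$$\begin{aligned}Ff(n,\sigma)&=\gamma q^n\,[f(n+1,\sigma)-f(n,\sigma)],\\ Uf(n,\sigma)&=q^n\Big[\sum_j\big(a_jf(n\ominus j,\sigma)+b_jf(n\ominus j,-\sigma)\big)-(a+\beta)f(n,\sigma)\Big].\end{aligned}$$

Write $|p_n|=|p(n,+)|+|p(n,-)|$ and $\|p\|_r=\sum_nq^{-rn}|p_n|$. Since falls have unit length,

$$|Lf(n,\sigma)|+|Kf(n,\sigma)|\le Cq^n\max_{n'\le n+1,\ \sigma'}|f(n',\sigma')|,\tag{3.2}$$

$$|(pL)_n|+|(pK)_n|\le C\sum_{n'\ge n-1}q^{n'}|p_{n'}|.\tag{3.3}$$

An *input* is a sequence $\varepsilon(1),\varepsilon(2),\dots$ with values in $[-1,1]$. We write $M_{u,t}=M_{\varepsilon(u+1)}\cdots M_{\varepsilon(t)}$. As noted in [8], averaging over white noise amounts to choosing $\varepsilon\equiv0$. An input is called *balanced* if it has the following two properties.

- For some $\rho\in(0,1)$, we have $\sum_{s\le t}\varepsilon(s)=O(t^\rho)$.
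- For some $\ell>0$, the average of $\varepsilon$ over $\lceil(\ln t)^\ell\rceil$ consecutive steps within $[1,t]$ tends to zero as $t\to\infty$, uniformly in the position of these steps.

In what follows, $C$ is a constant and $\eta\in(0,1)$ is a small exponent. Both may change from line to line, and may depend on the architecture, the learnt signal and the input. The symbol $t^{o(1)}$ stands for a factor bounded by $C_\delta(1+t)^\delta$ for every $\delta>0$.

## 4. Default state and parameter space

Away from the top level, the action of $L$ on functions even or odd in $\sigma$ is encoded in

$$\psi_\pm(y)=\tfrac12\Big[\gamma(y-1)-a-\beta+\sum_{j<\infty}(a_j\pm b_j)y^{-j}\Big],\qquad|y|\ge1.\tag{4.1}$$

On $[1,\infty)$ the function $\psi_+$ is convex and tends to $+\infty$, and $\psi_+(1)\le0$. **We assume throughout that $\psi_+(1/q)<0$.** Then $\psi_+$ has a zero

$$x=q^{-\theta},\qquad\theta>1,\tag{4.2}$$

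and is negative on $(1,x)$. The *default state* is

$$\pi(n,\sigma)=\tfrac12(1-z)z^n,\qquad z=q^{\theta-1}=e^{-1/\xi_{\rm s}}.\tag{4.3}$$

It obeys $\pi L=0$. For $n\ge1$ this is the equation $\psi_+(x)=0$, and for $n=0$ it follows from conservation of probability. Our assumption thus says that $\xi_{\rm s}$ is finite, and $\theta$ is the exponent of (1.1).

We also need the complex zeros of $\psi_\pm$. On any circle $|y|=\varrho$ with $1<\varrho<x$,

$$|2\psi_\pm(y)+\gamma+a+\beta|\le2\psi_+(\varrho)+\gamma+a+\beta<\gamma+a+\beta.$$

Hence $\psi_\pm$ does not vanish there and has winding number zero. Its only pole outside the circle is a simple one at infinity. It therefore has exactly one zero $x_\pm$ in $|y|>1$, and this zero is simple. Of course $x_+=x$. Moreover,

$$\psi_-(x)=-B,\qquad B=\sum_{j<\infty}b_jx^{-j}\ge0,$$

while $\psi_-(y)\to+\infty$ as $y\to+\infty$. We conclude that

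$$x_-=q^{-\Theta}\ \text{ with }\ \Theta\ge\theta,\qquad\Theta=\theta\iff\text{the architecture is resetting}.\tag{4.4}$$

We can now factorise

$$\psi_\pm(y)=-c_\pm\,(1-y/x_\pm)\,\phi_\pm(y),\qquad c_\pm=\tfrac12\gamma x_\pm.\tag{4.5}$$

The functions $\phi_\pm$ are analytic and zero-free in $|y|>1$, and equal $1+O(1/y)$ at infinity. In particular they are positive on $(1,\infty)$.

For both models of [7] we have $\phi_-(y)=1-y_0/y$, with $y_0=\alpha/(q\gamma x_-)$.

- **Model I:** $\gamma=\alpha z+\beta/(x-1)$, $B=0$ and $x_-=x$.
- **Model II:** $\gamma=\alpha z$, $B=\beta$, and $x_->x$ solves $\gamma(x_--x)(1-1/x_-)=2\beta$.

## 5. Response to a learnt signal: two forgetting laws

### 5.1. The learning phase

A signal $w_1,\dots,w_T\in\{\pm1\}$ is applied to the default state. Its *net strength* is $J=w_1+\dots+w_T$. Thus $J=1$ for a single LTP event, and $J=T$ for a sustained one. Time is counted from the end of the signal, after which the synapse receives the input $\varepsilon(t)$.

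To isolate the memory, we compare this synapse with one that has learnt the opposite signal and then receives the same input:

$$p(0)=\tfrac12\big(\pi M_{w_1}\cdots M_{w_T}-\pi M_{-w_1}\cdots M_{-w_T}\big),\qquad p(t)=p(0)M_{0,t}.$$

Let $S_n(t)$ and $D_n(t)$ be the sum and the difference of $p(t)(n,+)$ and $p(t)(n,-)$, and let $\hat\sigma(n,\sigma)=\sigma$. The *memory trace* and the *spontaneous polarisation* are

$$\Delta(t)=\langle p(t),\hat\sigma\rangle=\sum_nD_n(t),\qquad D^\circ(t)=\langle\pi M_{0,t},\hat\sigma\rangle.\tag{5.1}$$

For $\varepsilon\equiv0$ we have $D^\circ\equiv0$, and $\Delta(t)$ is the mean polarisation studied in [7].

By symmetry, $S_n(0)=0$. For $n\ge1$, equation (3.1) gives

$$(\pi K)(n,\sigma)=\tfrac\sigma4(1-z)x^{-n}\Big[\gamma(x-1)+a+\beta-\sum_{j<\infty}a_jx^{-j}+B\Big].$$

The bracket equals $2[\gamma(x-1)+B]$, because $\psi_+(x)=0$. Now expand $\pi M_{w_1}\cdots M_{w_T}=\pi+J\,\pi K+\cdots$. The omitted terms contain at least two factors $L$ or $K$, and by (3.3) each factor gains a power $q^n$. Hence

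$$D_n(0)=x^{-n}\big(J\kappa+O(q^n)\big),\qquad\kappa=(1-z)\,[\gamma(x-1)+B].\tag{5.2}$$

### 5.2. The forgetting phase

The forgetting laws involve the positive constant

$$A=\kappa\,(1-1/x_-)\prod_{k\ge1}\frac{(1-q^k/x_-)\,\phi_-(q^{-k}x)}{(1-q^kx/x_-)\,\phi_-(q^{-k})}\tag{5.3}$$

and the functions

$$\Pi_{s,c}(t)=\sum_{m\in\mathbb Z}(q^mt)^se^{-cq^mt}=\frac{\xi_{\rm d}}{c^s}\sum_{l\in\mathbb Z}\Gamma(s+2\pi il\xi_{\rm d})\,(ct)^{-2\pi il\xi_{\rm d}}.\tag{5.4}$$

The second form follows from Poisson summation. These functions are positive, continuous and periodic in $\ln t$, with mean $\xi_{\rm d}\Gamma(s)c^{-s}$. Such modulations are typical of discrete scale invariance [16].

**Theorem 1.** *Consider any architecture of Section 2 with $\psi_+(1/q)<0$, and any finite learnt signal. Assume either that $\varepsilon\equiv0$, or that the input is balanced and the synapse is lazy. There are $\eta>0$ and constants $X,Y$, depending on the architecture, the signal and the input, such that the following holds as $t\to\infty$.*

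- *If the architecture is not resetting,*

$$t^\theta\Delta(t)=\frac{JA}{1-x/x_-}\,\Pi_{\theta,c_-}(t)+X\,D^\circ(t)\,\Pi_{\theta,c_+}(t)+O(t^{-\eta}).\tag{5.5}$$

- *If the architecture is resetting,*

$$t^\theta\Delta(t)=\sum_{m\in\mathbb Z}\big(JAm+Y+XD^\circ(t)\big)(q^mt)^\theta e^{-c_+q^mt}+O(t^{-\eta}),\tag{5.6}$$

*and in particular*

$$\Delta(t)=JA\,\xi_{\rm d}\,\Pi_{\theta,c_+}(t)\,\frac{\ln t}{t^\theta}+O(t^{-\theta}).\tag{5.7}$$

The learnt signal enters the leading term of the mean trace only through $J$. Any positive rate of finite-range flips, however small, removes the logarithm.

### 5.3. Models I and II

With the notation $(y)_\infty=\prod_{k\ge0}(1-q^ky)$, the amplitude of both models reads

$$A=\kappa\,\frac{(1/x_-)_\infty\,(qy_0/x)_\infty}{(qx/x_-)_\infty\,(qy_0)_\infty}.\tag{5.8}$$

Take the values $\xi_{\rm s}=\xi_{\rm d}=5$, $\gamma=0.5$ and $\beta=0.2$ used in [7]. Then $\theta=2$, the products telescope, and the relative size of the oscillations in (5.4) is below $10^{-18}$. The mean traces behave as follows.

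- **Model I:** $\Delta(t)\approx59.6\,J\,t^{-2}\ln t$.
- **Model II:** $\Delta(t)\approx9.52\,J\,t^{-2}$.

For $J\ne0$ their ratio diverges. This fits the numerical observation in [7] that Model I departs more strongly from a pure power law.

### 5.4. Transient forgetting

A travelling-wave ansatz was used in [7] to predict the decay of a polarisation prepared on the top level. The exponent found there for each model coincides with $\Theta$ as defined in (4.4). Appendix B proves this prediction for the whole class.

**Theorem 2.** *Consider any architecture of Section 2 with $\psi_+(1/q)<0$, and let $\varepsilon\equiv0$. The polarisation of a synapse started from $(n_0,+)$ is*

$$t^{-\Theta}\big[Y(n_0)\,\Pi_{\Theta,c_-}(t)+O(t^{-\eta})\big]$$

*for some $\eta>0$ and some constant $Y(n_0)$. Moreover $Y(0)\ne0$.*

## 6. Relaxation modes and proof of Theorem 1

We first change variables so as to diagonalise the averaged dynamics far from the top. We then show that the top boundary and the input only shift the amplitudes of the deep modes. Finally we sum the modes. Three estimates are needed, all proved in Appendix A.

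**Lemma 1.** *Under the assumptions of Theorem 1, there is $\eta>0$ such that, for all states $(n,\sigma)$ and all $0\le u<t$,*

$$\|p(t)\|_0\le t^{o(1)}\,t^{-\theta},\tag{6.1}$$

$$\Big|\sum_{s\ge u}\varepsilon(s+1)\,p(s)(n,\sigma)\Big|\le Cq^{(\theta-1+\eta)n}(1+u)^{-\eta},\tag{6.2}$$

$$\big|(M_{u,t}\hat\sigma)(n,\sigma)-D^\circ(t)\big|\le t^{o(1)}\big(q^n(t-u)\big)^{-\eta}.\tag{6.3}$$

### 6.1. The modes

Define

$$W_\pm(y)=(1-y/x_\pm)\prod_{k\ge1}\frac{1-q^ky/x_\pm}{\phi_\pm(q^{-k}y)},\qquad R_\pm(y)=\frac1{W_\pm(y)}.$$

The function $W_\pm$ is analytic in $|y|>q$. Its zeros are simple and lie at $x_\pm q^{-k}$, $k\ge0$. By (4.5),

$$\psi_\pm(y)R_\pm(y)=-c_\pm R_\pm(qy)\qquad(1<|y|<x_\pm).\tag{6.4}$$

Let $W_k^\pm$ and $R_k^\pm$, $k\in\mathbb Z$, be the Laurent coefficients on the unit circle. They form summable sequences which are inverse to each other under convolution. Cauchy's estimate gives

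$$|W^\pm_k|\le C_\varrho\,\varrho^{-k}\qquad(k\in\mathbb Z,\ \varrho>q).\tag{6.5}$$

The same bound holds for $R_k^\pm$ when $q<\varrho<x_\pm$. Moving the contour across the pole at $x_\pm$ yields

$$R_k^\pm=x_\pm^{-k}\big(g_\pm+O(q^{\delta k})\big)\qquad(k\in\mathbb Z),\tag{6.6}$$

with $g_\pm>0$, for each $0<\delta<1$. This also holds for $\delta=0$, since the $R_k^\pm$ are bounded. In all cases we therefore have, for every small enough $\delta\ge0$,

$$R_k^\pm=x^{-k}\big(\bar g_\pm+O(q^{\delta k})\big)\qquad(k\in\mathbb Z),\tag{6.7}$$

where $\bar g_\pm=g_\pm$ if $x_\pm=x$, and $\bar g_-=0$ if $x_->x$.

For $m\in\mathbb Z$ put $f_m^+(n,\sigma)=R^+_{m-n}$ and $f_m^-(n,\sigma)=\sigma R^-_{m-n}$. The *modes* are $H_m^\pm(t)=\langle p(t),f_m^\pm\rangle$. Inverting the convolution gives

$$S_n(t)=\sum_mW^+_{n-m}H_m^+(t),\qquad D_n(t)=\sum_mW^-_{n-m}H_m^-(t).\tag{6.8}$$

Comparing (3.1) with the coefficient of $y^{m-n}$ in (6.4), we find

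$$Lf_m^\pm=-c_\pm q^mf_m^\pm+e_m^\pm,\qquad e_m^\pm(n,+)=\frac{q^n}2\sum_{j>n}(a_j\pm b_j)\big(R^\pm_m-R^\pm_{m-n+j}\big).\tag{6.9}$$

Here $R_\infty^\pm=0$ and $e_m^\pm(n,-)=\pm e_m^\pm(n,+)$. The term $e_m^\pm$ accounts for the jumps that are stopped by the top level.

### 6.2. Evolution of the deep modes

We drop the label $\pm$ where possible. By (6.9),

$$H_m(s+1)=\lambda_mH_m(s)+v_m(s),\qquad\lambda_m=1-cq^m,$$

$$v_m(s)=\langle p(s),e_m\rangle+\varepsilon(s+1)\,\langle p(s),Kf_m\rangle.$$

Let $m\ge0$, and let $\delta\ge0$ be small. Equations (6.7), (6.9) and (3.2) give

$$x^me_m=\bar e+O(q^{\delta m}),\qquad x^mKf_m=\bar k+O\big(q^{\delta m}q^{-(\theta-1+\delta)n}\big).\tag{6.10}$$

The functions $\bar e$ and $\bar k$ do not depend on $m$, and are proportional to $\bar g$. They obey $|\bar e|\le C$ and $|\bar k|\le Cq^{-(\theta-1)n}$.

Set $\Sigma_m(u)=\sum_{s\ge u}v_m(s)$. The sums over times and states converge absolutely, by (6.1) and because $e_m$ and $Kf_m$ are bounded. We estimate the boundary term by (6.1). In the input term we sum over time first and apply (6.2), whose factor $q^{\eta n}$ makes the sum over $n$ converge. Using (6.10) with $\delta=0$, and then with a small $\delta>0$, we obtain

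$$|\Sigma_m(u)|\le Cx^{-m}(1+u)^{-\eta},\qquad\Sigma_m(0)=x^{-m}\big(\bar\Sigma+O(q^{\eta m})\big).\tag{6.11}$$

The constant $\bar\Sigma$ is proportional to $\bar g$. In particular $\bar\Sigma_-=0$ for non-resetting architectures.

The recursion for $H_m+\Sigma_m$ is solved by

$$H_m(t)=\lambda_m^t\big(H_m(0)+\Sigma_m(0)\big)-\Sigma_m(t)+(1-\lambda_m)\sum_{s<t}\lambda_m^{t-1-s}\,\Sigma_m(s).\tag{6.12}$$

Take $m$ so large that $\lambda_m\ge\frac12$. Splitting the last sum at $s=q^{-m}$ shows that the last term is $O(x^{-m}q^{\eta m})$. Furthermore, $\lambda_m^t=e^{-cq^mt}+O(q^m)$ uniformly in $t$.

It remains to find the initial values. We have $H_m^+(0)=0$, while $H_m^-(0)$ is the coefficient of $y^m$ in $R_-(y)\sum_nD_n(0)y^n$. By (5.2), the last series equals $J\kappa/(1-y/x)$ plus a function analytic in $|y|<x/q$. The product therefore has at most a simple pole at $x$ if $x_->x$, and at most a double pole if $x_-=x$. This double pole is the source of the logarithm. Since (5.3) reads

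$$A=\kappa\,W_-(1)\lim_{y\to x}(1-y/x_-)R_-(y),$$

extracting the pole and using (6.11) and (6.12) gives

$$H_m^\pm(t)=x^{-m}\Big[h_m^\pm\,e^{-c_\pm q^mt}+O\big(q^{\eta m}+t^{-\eta}\big)\Big]\tag{6.13}$$

for all large $m$ and all $t\ge1$. Here, for suitable constants $X$ and $Y$,

$$W_+(1)\,h_m^+=-X,\qquad W_-(1)\,h_m^-=\begin{cases}JA/(1-x/x_-)&\text{if }x_->x,\\ JAm+Y&\text{if }x_-=x.\end{cases}\tag{6.14}$$

### 6.3. Summing the modes

With $\eta$ as in (6.13), fix $\zeta>0$ such that $(\theta+\eta)(1-4\zeta)\ge\theta+\zeta$. Put

$$N=\xi_{\rm d}\ln t,\qquad\tau=\lfloor t^{1-2\zeta}\rfloor,\qquad u=t-\tau,$$

so that $q^N=1/t$. Call a level *shallow* if $n<(1-3\zeta)N$, *deep* if $n>(1-\zeta)N$, and *intermediate* otherwise. For all $m\in\mathbb Z$, let $\bar H_m=x^{-m}h_me^{-cq^mu}$.

By (6.13), the sum of $|H_m(u)-\bar H_m|$ over $m\ge(1-4\zeta)N$ is $O(t^{-\theta-\zeta})$. For smaller $m$, both $H_m(u)$ and $\bar H_m$ are uniformly bounded. These modes reach the non-shallow levels in (6.8) only through coefficients $W_k$ with $k>\zeta N$. By (6.5) with large $\varrho$, their total contribution is smaller than any power of $1/t$. Hence

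$$\sum_{n\ge(1-3\zeta)N}\Big|D_n(u)-\sum_mW^-_{n-m}\bar H^-_m\Big|=O(t^{-\theta-\zeta}),$$

and similarly for $S_n(u)$. Next, (6.5) with $\varrho=q^{1/2}$ gives

$$\sum_{-\infty<n\le(1-\zeta)N}\ \sum_m|W_{n-m}\bar H_m|\le Ct^{(1-\zeta)/2}\sum_m(1+|m|)\,q^{(\theta+1/2)m}e^{-cq^mu}\le Ct^{-\theta-\zeta/2}\ln t.$$

Up to errors $O(t^{-\theta-\zeta/3})$, we thus have

$$\sum_{\rm intermediate}|p_n(u)|\simeq0,\qquad\sum_{\rm deep}D_n(u)\simeq W_-(1)\sum_m\bar H_m^-,\qquad\sum_{\rm deep}S_n(u)\simeq W_+(1)\sum_m\bar H_m^+.$$

As $p(u)$ has zero total mass, the shallow levels carry the opposite of the deep mass, with the same accuracy.

Finally, write $\Delta(t)=\langle p(u),M_{u,t}\hat\sigma\rangle$, where $|M_{u,t}\hat\sigma|\le1$. From a deep level, the probability of moving at all between $u$ and $t$ is at most $C\tau q^n\le Ct^{-\zeta}$. There, $M_{u,t}\hat\sigma=\hat\sigma+O(t^{-\zeta})$. On a shallow level $q^n\tau\ge t^\zeta/2$, so by (6.3) $M_{u,t}\hat\sigma$ equals $D^\circ(t)$ up to a negative power of $t$. Both errors are multiplied by $\|p(u)\|_0\le t^{o(1)}t^{-\theta}$. Therefore

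$$\Delta(t)=W_-(1)\sum_m\bar H_m^--D^\circ(t)\,W_+(1)\sum_m\bar H_m^++O(t^{-\theta-\eta}).$$

Replacing $u$ by $t$ in $\bar H_m$ costs $O(\tau t^{-\theta-1}\ln t)$. With (6.14), this proves (5.5) and (5.6). Writing $m=N+(m-N)$ in (5.6) gives (5.7). ∎

## 7. Forgetting under a variety of input signals

We now check that Theorem 1 covers the zero-mean inputs considered in [7]. In this section the synapse is lazy and $J\ne0$.

### 7.1. AC and oscillatory signals

A periodic input with zero mean has bounded partial sums, and so is balanced. This includes the alternating signal $(-1)^t$ and alternating blocks of any fixed length. In a resetting architecture, all these inputs erase a memory according to the same leading law (5.7) as averaged white noise, amplitude included.

### 7.2. White and coloured noise

Let $\varepsilon(t)=\pm1$ be a Markov chain which repeats its previous value with probability $\varpi<1$. White noise corresponds to $\varpi=\frac12$. The variables $\varepsilon(s+1)-(2\varpi-1)\varepsilon(s)$ are bounded martingale differences. Their sum over a window equals $2(1-\varpi)\sum\varepsilon(s)$ up to a bounded term.

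By the Azuma–Hoeffding inequality, the sum of $k$ consecutive inputs exceeds $v$ in modulus with probability at most $Ce^{-v^2/(Ck)}$. The Borel–Cantelli lemma then shows that the input is almost surely balanced, with $\rho=2/3$ and $\ell=2$. Theorem 1 thus holds for almost every realisation. In a resetting architecture, the ratio of the trace to the white-noise mean trace tends to one almost surely.

For the other architectures, one may ask whether the second term of (5.5) can cancel the first at all late times. For white noise it cannot. By (6.3) with $u$ fixed, the event that the input is balanced and $\liminf D^\circ(t)>0$ is unaffected by changing finitely many inputs. Its probability is therefore 0 or 1. The symmetry $\varepsilon\to-\varepsilon$ maps it onto a disjoint event, so its probability is 0. Hence $\liminf D^\circ\le0\le\limsup D^\circ$, and (5.5) gives

$$0<\limsup_{t\to\infty}\,t^\theta\Delta(t)/J<\infty\qquad\text{almost surely}.$$

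## 8. Discussion

The exponent $\theta$ of Mehta and Luck holds well beyond their two models, and it does not rely on averaging over the noise. The forgetting law itself takes two forms, according to whether or not all flips reset the synapse.

The following picture, which plays no part in the proofs, explains the difference. The scaling argument of [7] treats the levels above the depth $N=\xi_{\rm d}\ln t$ as erased. A polarisation stored at such a level $n$ can however escape downwards, so that a fraction of order $(q^nt)^{-\Theta}$ survives. Level $n$ initially holds an amount of order $q^{\theta n}$, and so contributes about $t^{-\theta}q^{(\Theta-\theta)(N-n)}$. When $\Theta>\theta$, these contributions form a geometric series, whence the factor $1/(1-x/x_-)$ in (5.5). When $\Theta=\theta$, all $N$ levels contribute equally, whence the logarithm.

Some questions remain. The constants $X$ and $Y$ are given by convergent series which we have not evaluated, and we do not claim that $X$ is always non-zero. Our error terms are not uniform in the duration $T$ of the signal, so the ageing regime where $t$ and $T$ are comparable is not covered. Inputs with non-zero mean couple the even and odd sectors at leading order, and appear to call for a matrix version of (4.5).

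## Appendix A. A priori estimates

This appendix proves Lemma 1, under the assumptions of Theorem 1. The main step is a bound on how fast the initial state is lost.

**Lemma 2.** *Fix $1<r<\theta$. Uniformly in $0\le u\le t$ and in signed measures $p$ of zero total mass,*

$$\|pM_{u,t}\|_r\le t^{o(1)}\|p\|_r,\qquad\|pM_{u,t}\|_0\le t^{o(1)}(1+t-u)^{-r}\|p\|_r.$$

### Drift towards the top

Let $V=q^{-rn}$ and $\tilde V=q^nV=V^{1-1/r}$. By (3.2), $|LV|+|KV|\le C\tilde V$. More precisely,

$$LV=\tilde V\big(\psi_+(q^{-r})+O(q^{rn})\big),\qquad\psi_+(q^{-r})<0.\tag{A.1}$$

By Jensen's inequality, one step increases $\mathbb EV$ by at most $C(\mathbb EV)^{1-1/r}$. After $s$ steps from level $n$ we therefore have, for any input,

$$\mathbb EV\le(q^{-n}+Cs)^r.\tag{A.2}$$

This proves Lemma 2 for bounded $t$, so let $t$ be large.

Let $P$ be the transition operator of any block of $k=\lceil(\ln t)^\ell\rceil$ consecutive steps in $[1,t]$. Then $PV-V$ is the sum over the block of the expectations of $(L+\varepsilon(s)K)V$ at the current state.

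Suppose first that the initial level obeys $q^n\le k^{-2}$. The synapse then moves during the block with probability at most $C/k$. By Hölder's inequality and (A.2), replacing the current state by the initial one changes each term by at most $Ck^{-1/r}\tilde V$. Using (A.1) and the second balance condition, we get

$$PV-V=k\tilde V\big(\psi_+(q^{-r})+o(1)\big)\le-\tilde V.$$

If instead $q^n>k^{-2}$, then (A.2) gives $PV\le Ck^{2r}$. In all cases,

$$PV\le V-V^{1-1/r}+\Lambda,\qquad\Lambda=Ck^{2r}.\tag{A.3}$$

### Coupling

Run two copies of the synapse with the same input. They move independently until they first occupy the same state, and together afterwards. Let $G$ be the sum of their values of $V$. A prime denotes the value one block later, and $\mathbb E$ is conditional on the present states. By (A.3) and subadditivity,

$$\mathbb EG'\le G-G^{1-1/r}+2\Lambda.$$

If $G^{1-1/r}\le4\Lambda$, both depths are at most some integer $n_1\ge1$ with $n_1=O(\ln k)$. We claim that the copies then meet within the block with probability at least $\omega=e^{-Cn_1^2}$.

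Among the first $2n_1+2\le k$ steps, choose $n_1+1$ steps and a sign $\sigma$ such that $\sigma\varepsilon(s)\ge0$ at each of them. At these steps $M_{\varepsilon(s)}\ge\frac12M_\sigma$ entrywise. At the first chosen step, let any copy of sign $-\sigma$ flip. At the remaining chosen steps, let each copy fall until it reaches $(n_1,\sigma)$. In all other instances, let the copies stay put. For a lazy synapse, each of these $O(n_1)$ prescriptions has probability at least $q^{n_1}/C$, and the claim follows.

For $\varepsilon\equiv0$, laziness is not needed. Each copy can flip to $+$ if necessary, fall without pausing, and wait at level $n_1$, where the holding probability is at least $(1-q)/2$.

Now define $\mathcal G=G+2\Lambda/\omega$ before the copies meet, and $\mathcal G=0$ afterwards. Before meeting, the two cases $G^{1-1/r}\le4\Lambda$ and $G^{1-1/r}>4\Lambda$ both give $\mathbb E\mathcal G'\le\mathcal G-\frac12G^{1-1/r}$. Since $\mathcal G\le(1+2\Lambda/\omega)G$, it follows that

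$$(\mathbb E\mathcal G')^{1/r}\le\mathcal G^{1/r}-d,\qquad 1/d=2r(1+2\Lambda/\omega).$$

As $n_1=O(\ln\ln t)$, we have $1/d=t^{o(1)}$.

For $s\ge0$, the function $v\mapsto(v^{1/r}+s)^r$ is increasing and concave. By Jensen's inequality, the quantity

$$(\mathcal G_i^{1/r}+id)^r\,\mathbf 1\{\text{the copies have not met after }i\text{ blocks}\}$$

is thus a supermartingale in $i$. Hence $\mathbb E\mathcal G_i\le\mathcal G_0$, and the probability of not having met is at most $\mathcal G_0/(1+id)^r$.

Start the copies at time $u$ from the normalised positive and negative parts of $p$, and take $i=\lfloor(t-u)/k\rfloor$. We have $\mathcal G_0\le t^{o(1)}G_0$ and $1+id\ge d(1+t-u)/k$. The last, incomplete block does not increase $\|\cdot\|_0$. By (A.2), it multiplies $\|\cdot\|_r$ by at most $(1+Ck)^r$. This proves Lemma 2. ∎

### Proof of Lemma 1

The measure $p(0)$ has zero mass, and by (5.2) $\|p(0)\|_r<\infty$ for every $r<\theta$. Lemma 2 gives (6.1). It also gives, for every small $\delta>0$,

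$$|p_n(s)|\le C_\delta\,q^{(\theta-\delta)n}(1+s)^\delta.\tag{A.4}$$

To prove (6.2), call the sum $Z$. Put $\chi=(1-\rho)/4$ and $s_0=\lceil q^{-(1+\chi)n}\rceil$. By (6.1), the times $s\ge s_0$ contribute at most $Cq^{(1+\chi)(\theta-1-\delta)n}$. For $s\le s_0$, (A.4) bounds $p(s)(n,\sigma)$ by $Cq^{(\theta-3\delta)n}$. Together with (3.3), it bounds the one-step increments by $Cq^{(\theta+1-3\delta)n}$. Summation by parts and the first balance condition then bound the contribution of $u\le s<s_0$ by

$$Cs_0^\rho\,q^{(\theta-3\delta)n}(1+s_0q^n)\le Cq^{(\theta-1+2\chi-3\delta)n}.$$

For small $\delta$ we obtain $|Z|\le Cq^{(\theta-1+\eta_0)n}$ with $\eta_0>0$, uniformly in $u$. On the other hand, (6.1) gives $|Z|\le C(1+u)^{-(\theta-1)/2}$. A geometric mean of these two bounds, with a small weight on the second, is (6.2).

To prove (6.3), put $\nu=\frac12\min(1,\theta-1)$, $r=1+\nu$ and $\tau=t-u$. Interpolating between Lemma 2 and the trivial bound 2 gives

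$$\|(\delta_{n,\sigma}-\delta_{n',\sigma'})M_{u,t}\|_0\le t^{o(1)}\tau^{-\nu}\big(q^{-\nu n}+q^{-\nu n'}\big).$$

Average over $(n',\sigma')$ with weights $\pi$. Since $\|\pi\|_\nu<\infty$, we get $\|(\delta_{n,\sigma}-\pi)M_{u,t}\|_0\le t^{o(1)}(q^n\tau)^{-\nu}$. Finally, $\pi L=0$ implies

$$\pi M_{0,t}-\pi M_{u,t}=\sum_{s=1}^u\varepsilon(s)\,\pi KM_{s,t}.$$

The measure $\pi K$ has zero mass and $\|\pi K\|_r<\infty$. By Lemma 2, the right-hand side has $\|\cdot\|_0$-norm at most $t^{o(1)}\tau^{-\nu}$. This proves (6.3) with exponent $\nu$. It then holds with any smaller exponent, because its left-hand side is at most 2. ∎

## Appendix B. The transient exponent

We prove Theorem 2. Let $\varepsilon\equiv0$ and $p(0)=\frac12(\delta_{n_0,+}-\delta_{n_0,-})$. The measure $p(t)$ remains odd in $\sigma$, and the required polarisation is $\langle p(t),\hat\sigma\rangle$. Lemma 2 still gives (6.1).

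### The modes

The input term in $v_m$ is now absent, and we use (6.6) in place of (6.7). This gives

$$x_-^me_m^-=\bar e+O(q^{m/2}),\qquad x_-^mH_m^-(0)=g_-x_-^{n_0}+O(q^{m/2}),$$

where $\bar e$ is a bounded function independent of $m$ and $n_0$. Equation (6.12) then yields

$$H_m^-(t)=x_-^{-m}\Big[h(n_0)\,e^{-c_-q^mt}+O\big(q^{\eta m}+t^{-\eta}\big)\Big],\qquad h(n_0)=g_-x_-^{n_0}+\sum_{s\ge0}\langle p(s),\bar e\rangle.\tag{B.1}$$

### The total polarisation

We first improve (6.1). Keep the notation of Section 6.3, with $\zeta>0$ arbitrarily small. By (B.1), $|H^-_m(u)|\le Cx_-^{-m}$ for large $m$. By (6.5) and (6.8), the non-shallow part of $p(u)$ therefore has $\|\cdot\|_0$-norm at most $Ct^{-\Theta(1-4\zeta)}$.

The shallow part is odd, and so has zero mass. Its $\|\cdot\|_r$-norm is at most $t^{r(1-3\zeta)}\|p(u)\|_0$. Since $r>1$, Lemma 2 gives, for large $t$,

$$\|p(t)\|_0\le Ct^{-\Theta(1-4\zeta)}+t^{-\zeta}\,\|p(t-\tau)\|_0.$$

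Iterating $\lceil\Theta/\zeta\rceil$ times gives $\|p(t)\|_0\le Ct^{-\Theta(1-4\zeta)}$. As $\zeta$ is arbitrary, (6.1) holds with $\Theta$ in place of $\theta$.

The argument of Section 6.3 now applies with $\Theta$ and (B.1) in place of $\theta$ and (6.13), and with $S_n=0$. It gives the stated expansion, with $Y(n_0)=W_-(1)h(n_0)$.

It remains to show that $Y(0)\ne0$. By Lemma 2, the sum in (B.1) is $O(q^{-rn_0})=o(x_-^{n_0})$ as $n_0\to\infty$. Hence $Y(n_0)>0$ for large $n_0$. One time step turns $p(0)$ into a linear combination of the analogous initial conditions at levels $0,\dots,n_0+1$. The last of these has coefficient $\gamma q^{n_0}/2\ne0$. A shift of time does not alter the amplitude, so $Y(n_0+1)$ is a linear combination of $Y(0),\dots,Y(n_0)$. If $Y(0)$ vanished, every $Y(n_0)$ would vanish, which is a contradiction. ∎
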